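# Blow-up in the Landau–Lifshitz Equation with Affine Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine proportional feedback is known to stabilize a chosen equilibrium of the one-dimensional Landau–Lifshitz equation globally in the $H^1$-norm. It is shown that $H^1$ cannot be replaced by $H^s$ for any $s>1$. For every positive damping $\nu$, gain $k$ and wire length $L$, and every $\varepsilon>0$, some smooth solution forms a cusp in finite time that is not Hölder continuous of any order above $\frac12+\varepsilon$. The initial state is nowhere zero and can be taken of magnitude at most one, but it is not saturated. For $k>\nu L^2/(4\pi^2)$, the largest $H^1$-ball about the target in which all smooth symmetric states have global smooth solutions has radius exactly $\sqrt{2\tanh(L/2)}$.

*Key words:* Blow-up, Exponential stability, Lyapunov function, Nonlinear control systems, Partial differential equations

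## 1 Introduction

In a ferromagnetic wire governed by exchange energy, every uniform magnetization is an equilibrium. To move the magnetization $m$ to a chosen equilibrium $r$, Chow and Morris [1] add the feedback $k(r-m)$ to the Landau–Lifshitz equation. Their main theorem gives global exponential stability in $H^1$ when $k>8\nu L^4$. It is stated for all initial states in $H^1$, and its Lyapunov argument does not use the magnitude of $m$. The same feedback is studied further in [2], and feedback through the applied field in [3].

The damped equation is parabolic on the unit sphere, so one might expect $H^1$-stability to extend to stronger norms. Without control, smooth periodic solutions of unit length in one dimension are global [4, 5]. Finite-energy blow-up is known in higher dimensions; see [6, 7] for dimension two. The one-dimensional shrinkers of [8] have infinite energy. However, affine feedback does not preserve $|m|$, and the equation degenerates where $m=0$. The behaviour at such points is not analysed in [1, 2].

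This paper shows that the feedback can create singularities whenever the damping and the gain are positive. For each $s>1$, some smooth, nowhere zero, unsaturated state leaves $H^s$ in finite time. Thus the norm in [1] is the strongest in the scale $H^s$ for which global stability can hold. The Hölder exponent $\frac12$ provided by the energy is also optimal.

The proof uses two known tools. One is the parallel frame of Hasimoto [9] and Chang, Shatah and Uhlenbeck [10]. The other is topological shooting over finitely many unstable directions, which goes back to Ważewski and is used, for example, in [11, 12].

Section 2 shows that solutions stay smooth while they avoid zero. The singular solutions are constructed in Section 3, where the main result is Theorem 10. Section 4 determines how close to the target a symmetric singular solution can start.

## 2 Landau–Lifshitz Equation

Let $\nu,k,L>0$ and let $r\in\mathbb R^3$ be a unit vector. The controlled equation on $[0,L]$ is
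$$
m_t=m\times m_{xx}-\nu\, m\times(m\times m_{xx})+k(r-m),\qquad m_x(0,t)=m_x(L,t)=0, \tag{1}
$$
with $m(\cdot,0)=m_0$. The $L^2$-norm is written $\|\cdot\|$, and $\|v\|_{H^1}^2=\|v\|^2+\|v_x\|^2$.

A state is *smooth* if its even $2L$-periodic extension is $C^\infty$. It is *symmetric* if $m(L-x)=Sm(x)$, where $S$ is the rotation by $\pi$ about $r$. A *finite-energy solution* satisfies $m\in L^\infty_tH^1$ and $m\times m_x\in L^2_tH^1_0$, and solves (1) with $m\times m_{xx}$ read as $(m\times m_x)_x$.

Where $m\neq0$, write $m=\rho n$ with $\rho=|m|$. Then (1) becomes
$$
\begin{aligned}
\rho_t&=k(r\cdot n-\rho),\\
n_t&=\nu\big[(\rho^2n_x)_x+\rho^2|n_x|^2n\big]+\rho^{-1}n\times(\rho^2n_x)_x+k\rho^{-1}\tilde r ,
\end{aligned}\tag{2}
$$
where $\tilde r=r-(r\cdot n)n$. The following theorem is obtained by the usual energy method.

**Theorem 1.** *Let $m_0$ be smooth and nowhere zero. There is a unique maximal smooth, nowhere zero solution on an interval $[0,T^*)$. On compact subintervals it depends continuously on $m_0$ in $C^\infty$, and every finite-energy solution with initial state $m_0$ coincides with it. It satisfies $|m|\le\max(1,\|m_0\|_\infty)$ and*
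$$
\tfrac12\tfrac{d}{dt}\|m_x\|^2=-\nu\|m\times m_{xx}\|^2-k\|m_x\|^2. \tag{3}
$$
*If $|m|$ is bounded away from zero on $[0,T^*)$, then $T^*=\infty$ and $m$ is bounded in every $H^p$.*

*Proof.* Extend $U=(\rho,n)$ periodically and ignore the constraint $|n|=1$ for the moment. The second equation in (2) has the form
$$
n_t=(\mathcal A(U)n_x)_x+\mathcal Q(U)[U_x,U_x]+\mathcal F(U),\qquad \mathcal A(U)\xi=\nu\rho^2\xi+\rho\,n\times\xi ,
$$
with $\mathcal Q(U)$ bilinear and $\xi\cdot\mathcal A\xi=\nu\rho^2|\xi|^2$.

Suppose that $U$ stays in a compact subset of $\{\rho>0\}$. Let $p\ge2$ and $X=1+\|\partial_x^pU\|^2$. Differentiate $p$ times, integrate by parts once, and use the Moser product and commutator inequalities. This gives
$$
\begin{aligned}
\tfrac d{dt}\|\partial_x^pn\|^2+c\|\partial_x^{p+1}n\|^2&\le C\|U_x\|_\infty^2X+C(1+\|U\|_{H^{p-1}}^2),\\
\tfrac d{dt}\|\partial_x^p\rho\|^2+k\|\partial_x^p\rho\|^2&\le k\|\partial_x^pn\|^2 .
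\end{aligned}
$$
After interpolation,
$$
\dot X+\tfrac k2X\le C\|U_x\|_\infty^2X+C. \tag{4}
$$
Fourier–Galerkin approximations satisfy the same estimate. The case $p=2$ gives a common existence time, and larger $p$ give a smooth limit. The function $|n|^2-1$ solves a homogeneous linear parabolic equation, so it remains zero.

For two solutions $U,U'$, put $\Delta=\|n-n'\|^2+\|\rho-\rho'\|_{H^1}^2$. Subtracting the equations and absorbing $\|n_x-n'_x\|^2$ gives
$$
\dot\Delta\le C(1+\|U_x\|_\infty^2+\|U'_x\|_\infty^2)\Delta. \tag{5}
$$
Together with (4) and interpolation, this proves uniqueness and continuous dependence. The bound on $|m|$ follows from (2), and (3) follows by testing (1) with $m_{xx}$.

Finally, $\rho^2|n_x|=|m\times m_x|\le\sqrt L\,\|m\times m_{xx}\|$. While $\rho$ is bounded below, $\|n_x\|_\infty$ is therefore square integrable in time. By (2), so is $\|\rho_x\|_\infty$. The last assertion now follows from (4). The same integrability holds for a finite-energy solution, which is continuous, so (5) applies to it as well. $\square$

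## 3 Construction of Singular Solutions

The idea is as follows. The feedback drives $\rho$ to zero at the midpoint of the wire. Near that point, $n$ is made to wind through a large angle $\Theta$ along a great circle. The flux $\rho^2|n_x|$ is then about $\Theta/\int\rho^{-2}dx$. For large $\Theta$ this flux decays much more slowly than $\min\rho$, which forces $m_x$ to blow up. A long arc of a great circle is unstable, and this is compensated by adjusting finitely many parameters in the initial state.

Rescale $t$ by $k$ and $x$ by $\sqrt k$, so that $k=1$, and move the midpoint to $x=0$. Symmetry is preserved by uniqueness, so it suffices to work on $[0,\Lambda]$, where $\Lambda=\sqrt kL/2$. All solutions below are symmetric and have $n(0,0)=-r$. Hence $n(0,t)=-r$.

For vector fields tangent to the sphere along $n$, let $D_x,D_t$ be the tangential parts of $\partial_x,\partial_t$. Let $i$ denote $n\times$, which commutes with both. Define
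$$
\psi=\rho^2n_x,\quad u=n_t,\quad \phi=D_t\psi,\quad G=D_tD_x\psi,\quad w=(i\psi)\cdot u,
$$
$$
g=\rho_t/\rho,\qquad b=\nu+i/\rho,\qquad h=|u|+1/\rho .
$$
Equation (2) reads
$$
u=bD_x\psi+\tilde r/\rho. \tag{6}
$$
Since $D_tn_x=D_xu$ and $D_tD_x-D_xD_t=\rho^{-2}w\,i$,
$$
\phi=\rho^2D_xu+2g\psi,\qquad G=D_x\phi+\rho^{-2}w\,i\psi. \tag{7}
$$

**Lemma 2.** *Let $\mathcal R=\int_0^\Lambda\rho^{-2}\big(h^2+h|\phi|^2+h^3|\psi|^2\big)dx$. With $C$ depending only on $\nu$ and $\sup\rho$,*
$$
\tfrac d{dt}\big(\|\phi/\rho\|^2-\|w/\rho\|^2\big)+\nu\|G\|^2\le C\mathcal R, \tag{8}
$$
$$
\tfrac d{dt}\|\phi/\rho\|^2\le C\mathcal R+C\|n_x\|_\infty\|w/\rho\|\,\|G\|. \tag{9}
$$

*Proof.* From $g=r\cdot n/\rho-1$ it follows that $|g|\le C/\rho$ and $|g_t|\le Ch^2$. By (6), $|D_x\psi|\le\rho h$. Differentiating (6) in time gives $D_tu=bG+f$, where
$$
f=-\rho^{-1}\big(g\,iD_x\psi+(r\cdot n)u+g\tilde r\big),\qquad |f|\le Ch/\rho .
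$$
Also,
$$
D_t\phi=\rho^2D_xD_tu+w\,iu+4g\phi+(2g_t-4g^2)\psi,\qquad w_t=(i\phi)\cdot u+(i\psi)\cdot D_tu .
$$
Put $M=\int\rho^{-2}w\,(i\psi)\cdot D_tu\,dx$. Since $D_tu=0$ at $x=0$ and $\phi=0$ at $x=\Lambda$, integration by parts and (7) give
$$
\tfrac12\tfrac d{dt}\|\phi/\rho\|^2=-\int G\cdot D_tu\,dx+M+O(\mathcal R),\qquad
\tfrac12\tfrac d{dt}\|w/\rho\|^2=M+O(\mathcal R).
$$
The errors were bounded using $|w|\le h|\psi|$ and $2h^2|\psi||\phi|\le h|\phi|^2+h^3|\psi|^2$.

Now $G\cdot bG=\nu|G|^2$ and $\|f\|^2\le C\mathcal R$, so subtraction yields (8). Since $|b|\le C/\rho$, the term $|M|$ is bounded by the right side of (9), which proves (9). $\square$

At a fixed time, a unit tangent field $E$ with $D_xE=0$ identifies tangent fields with complex functions, and $D_x$ becomes $\partial_x$. When $\psi(0,t)\ne0$, choose $E$ so that $\psi(0,t)$ is real and positive. The frame $(n,E,iE)$ is recovered from its value at $0$ and the complex function $n_x$ by solving a linear differential equation. In particular, if $n_x=\theta_x$ is real and $\theta(0)=0$, then
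$$
n=-r\cos\theta+E(0)\sin\theta,\qquad E=r\sin\theta+E(0)\cos\theta. \tag{10}
$$

**The initial states.** Fix $0<\varepsilon\le1/100$. Let $d$ be a large even integer, depending only on $\varepsilon$, and put $\Theta=(d+\frac12)\pi$. Define $\alpha\in(\frac12,1)$ and $\gamma$ by
$$
\int_0^\infty(1+y^2)^{-\alpha}dy=\Theta,\qquad \gamma=2-1/\alpha .
$$
The integral lies between $(2\alpha-1)^{-1}$ and $1+(2\alpha-1)^{-1}$. Hence $\gamma\asymp1/\Theta$, where $\asymp$ means equality up to positive absolute factors. In particular, $\gamma<\varepsilon$ for large $d$.

Fix a unit vector $e\perp r$ and a state $m_*=\rho_*n_*$ such that, for some $x_0\in(0,\Lambda)$,
$$
m_*=x^\alpha e\ \text{ on }[0,x_0],\qquad m_*\text{ is $C^\infty$ and nonzero on }(0,\Lambda]\text{ and constant near }\Lambda. \tag{11}
$$
Let $\psi_*$ be the complex function that represents $\rho_*^2\partial_xn_*$ in the parallel frame with $E=r$ on $(0,x_0]$. It vanishes on $[0,x_0]$.

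For $l=1,\dots,d$, choose real $\zeta_l\in C_c^\infty(0,\Theta)$ close in $H^1$ to $\sin(l\pi\theta/\Theta)$. For $z\in\mathbb R^d$ put $\zeta=\sum z_l\zeta_l$. Since $d\pi<\Theta$, the choice can be made so that
$$
\int_0^\Theta(\zeta'^2-\zeta^2)\,d\theta\le-c|z|^2,\qquad \sum_lz_l\int_0^\Theta\zeta\sin\frac{l\pi\theta}\Theta\,d\theta\ge c|z|^2. \tag{12}
$$

Two further parameters are used: a large $K$, and then a small $a>0$. Always $|z|\le K$. The following conventions apply.

- Constants $c_0,C_0$ are absolute.
- Constants $c,C,C_1,C_2$, and those in $O(\cdot)$, are independent of $K,a,z,t$.
- Constants $C_K$ may also depend on $K$.
- A term $o(1)$ tends to zero as $a\to0$ with $K$ fixed, uniformly in $x,t,z$.

Let $0\le\chi\le1$ be a smooth cutoff, equal to $1$ on $[0,x_0/2]$ and to $0$ on $[x_0,\Lambda]$. Set
$$
\rho_0=\rho_*+\chi\big((x^2+a^2)^{\alpha/2}-x^\alpha\big),\qquad \tau_0=a^\alpha,
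$$
$$
j_0=\Theta\Big/\int_0^\Lambda\rho_0^{-2}dx,\qquad \theta_0(x)=j_0\int_0^x\rho_0^{-2}dx',
$$
$$
\psi_0=\chi\Big(j_0+\frac i{\tau_0}\int_0^x\frac{\zeta(\theta_0)}{\nu+i/\rho_0}\,dx'\Big)+\psi_*. \tag{13}
$$
Let $n_0$ be the curve with $n_0(0)=-r$, $E(0)=e$ and complex derivative $\psi_0/\rho_0^2$. The initial state is $m_0=\rho_0n_0$. Near $0$, the curve $n_0$ is given by (10) with the odd function $\theta_0$. Near $\Lambda$, $m_0$ is constant. Its symmetric extension is therefore smooth.

Let $\tau(t)=\rho(0,t)$. By (2), $\dot\tau=-1-\tau$ and
$$
\rho(x,t)-\tau(t)=\exp(-t)\,(\rho_0(x)-\tau_0)+\int_0^t\exp(t'-t)\,\big(1+r\cdot n(x,t')\big)dt'\ge0. \tag{14}
$$
By Theorem 1, the solution is smooth and nowhere zero precisely on $[0,T)$, where $T=\log(1+\tau_0)$.

Define
$$
I=\int_0^\Lambda\rho^{-2}dx,\qquad j=\Theta/I,\qquad J=|\psi(0,t)|,\qquad \theta(x,t)=J\int_0^x\rho^{-2}dx'.
$$
Put $x_1=\tau^{1.9}$ and $\theta_1=\theta(x_1,t)$. The interval $[0,x_1]$ is called the *core* and $[x_1,\Lambda]$ the *outer region*. The quantities in Lemma 2 are normalized as
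$$
A=\frac{\tau\|\phi/\rho\|}{\sqrt j},\qquad W=\frac{\tau\|w/\rho\|}{\sqrt j},\qquad B=\frac{\tau^{3/2}\|G\|}{\sqrt j},\qquad V=A^2-W^2 .
$$
Here $V$ serves as an indefinite Lyapunov function. When $J>0$, its negative directions are measured by $\Phi\in\mathbb R^d$, where
$$
\Phi_l=\tau\int_0^{\theta_1}\operatorname{Im}u\,\sin\frac{l\pi\theta}{\theta_1}\,d\theta .
$$

**Lemma 3.** *The initial state satisfies $\|m_0-m_*\|_{H^1}=o(1)$ and $j_0=(1+o(1))\tau_0^\gamma$. At $t=0$,*
$$
JI=\Theta,\qquad A+\|D_x\psi\|\le C_K,\qquad V\le C-c|z|^2,\qquad z\cdot\Phi\ge c|z|^2-C|z| .
$$

*Proof.* The choice of $\alpha$ gives $j_0=(1+o(1))a^{2\alpha-1}$ and $\theta_0(ay)\to\int_0^y(1+y'^2)^{-\alpha}dy'$. Thus $\zeta(\theta_0)$ is supported in $x\le Ca$, where $\rho_0\le C\tau_0$. The second term in the parentheses in (13) is therefore at most $C_Ka=o(1)j_0$, and its derivative is at most $C_K$. Clearly $J=j_0$.

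By comparison with (10), $(n_0,E)\to(e,r)$ at each point of $(0,x_0]$. On $[0,x_0]$, moreover, $\rho_0\to\rho_*$ in $H^1$ and $\int\rho_0^2|\partial_xn_0|^2\le Cj_0$. On $[x_0,\Lambda]$, the state $m_0$ is $m_*$ composed with a rotation tending to the identity. This proves the convergence in $H^1$.

By (6), at $t=0$,
$$
u=i\zeta(\theta_0)/\tau_0+\tilde r/\rho_0+u^\flat,
$$
where $u^\flat$ is supported in $x\ge x_0/2$ and bounded by $C$ in $C^1$. Furthermore,
$$
\rho D_x(\tilde r/\rho)=-(r\cdot n)n_x-\tilde r\rho_x/\rho,\qquad \|n_x\|+\|\rho_x/\rho\|\le Ca^{-1/2}\le C\sqrt{j_0}/\tau_0 .
$$
Use (7) and the change of variable $d\theta_0=j_0\rho_0^{-2}dx$ to obtain
$$
A=\|\zeta'\|_{L^2(0,\Theta)}+O(1),\qquad W=\|\zeta\|_{L^2(0,\Theta)}+O(1).
$$
Finally, $1.9\alpha<1$ gives $x_1/a\to\infty$, so $\theta_1\to\Theta$. In the core, $\tau_0\operatorname{Im}u=\zeta+O(1)$. The remaining inequalities follow from (12). $\square$

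**A priori estimates.** In Lemmas 4–9 the following inequalities are assumed on an interval $[0,t_1]$, with $0\le t_1<T$. All conclusions refer to that interval.

- **(H1)** $|d\log j/d\log\tau|\le\varepsilon$.
- **(H2)** $|JI-\Theta|\le\frac12$.
- **(H3)** $\tau(t)\int_0^t(A^2+B^2)\tau^{-2}dt'\le K^2$.
- **(H4)** $A\le\tau^{-0.8}$.
- **(H5)** $V\le K$.

Since $\gamma<\varepsilon$ and $\rho\le C$, (H1) gives $\tau^\varepsilon\le j\le C$. By (H2), $j/2\le J\le3j/2$.

By (H3), the integral of $(1+A^2+B^2)/\tau$ is at most $CK^2$ over any interval on which $\tau$ decreases by at most half. Summing over such intervals shows that, for each fixed $p>0$,
$$
\int_0^t(1+A^2+B^2)\tau^{-p-1}dt'\le C_K\tau(t)^{-p},\qquad \int_0^t(1+A^2+B^2)\tau^{p-1}dt'=o(1). \tag{15}
$$

**Lemma 4.** *The bound $\|D_x\psi\|\le C_K\tau^{-1/2}$ holds. In the core, $\psi=(1+o(1))J$ and $r\cdot n=-\cos\theta+o(1)$.*

*Proof.* The first claim follows from $\frac d{dt}\|D_x\psi\|\le\|G\|\le CB\tau^{-3/2}$ and (15). In the core it gives
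$$
|\psi-J|\le C_Kx_1^{1/2}\tau^{-1/2}=C_K\tau^{0.45}=o(1)J .
$$
In the variable $\theta\le\Theta+1$, the frame solves a linear equation with coefficient $\psi/J=1+o(1)$. Comparison with (10) gives the last claim. $\square$

Regard $j$ as a function of $\tau$, and extend it by $j(\sigma)=j_0(\sigma/\tau_0)^\gamma$ for $\sigma\ge\tau_0$. Without an argument, $j$ still means $j(\tau)$. The function $\ell(\sigma)=\sigma^2/j(\sigma)$ satisfies $1\le d\log\ell/d\log\sigma\le3$. Let $\sigma(x)$ be its inverse and put
$$
Z(x)=x/\sigma(x)^2=1/j(\sigma(x)).
$$
Neither $\sigma(x)$ nor $Z(x)$ depends on time. Note that $\ell(\tau)\le x_1$, that $\ell(\tau_0)=(1+o(1))a$, and that $\sigma(x)=(1+o(1))x^\alpha$ for $x\ge\ell(\tau_0)$.

**Lemma 5.** *If $d$ is large enough in terms of $\varepsilon$, then (H1) is strict. On $[0,\Lambda]$, $x\le C\tau^{-\varepsilon}\rho^2$. There is $\mu>0$, depending only on $\Theta$, such that with $\delta=\tau^{\mu/50}$ the following hold in the outer region:*
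$$
c\sigma\le\rho\le C\sigma,\qquad \sigma\ge\tau^{0.96},\qquad 1+\int_x^\Lambda\rho^{-2}dx'\le CZ,\qquad jZ\le C(\tau/\sigma)^\mu\le C\delta^2. \tag{16}
$$

*Proof.* Since $T=o(1)$, $c\le\rho\le C$ on $[x_0,\Lambda]$. The main step is to prove
$$
\tau\le\rho\le4\tau\ \text{ for }x\le\ell(\tau),\qquad \rho\asymp\sigma(x)\ \text{ for }\ell(\tau)\le x\le x_0. \tag{17}
$$

Let $x\le\ell(\tau)$. At an earlier time $t'$, with $\tau'=\tau(t')$, Lemma 4 and $\rho\ge\tau'$ give
$$
|n(x,t')+r|\le2x/\ell(\tau')\le2\tau/\tau' .
$$
Since $1+r\cdot n=\frac12|n+r|^2$, the integral in (14) is at most $2\tau$. Also $\rho_0-\tau_0\le\frac12\tau_0(x/a)^2\le\tau$. This proves the first part of (17).

The upper bound in the second part follows from $\rho_t\le1$. Start from the time when $\tau=\sigma(x)$, or from $t=0$ if $\sigma(x)\ge\tau_0$.

For the lower bound, suppose first that $\sigma(x)\ge\tau_0/2$. Then $x\ge a/9$, so $\rho_0-\tau_0\ge c_0\sigma(x)$ and (14) applies. Otherwise, consider the times at which $\sigma(x)\le\tau'\le2\sigma(x)$. At these times $\frac18\le x/\ell(\tau')\le1$. The first part of (17) gives $\frac1{256}\le\theta(x,t')\le2$, so $1+r\cdot n\ge c_0$ by Lemma 4. Again (14) gives $\rho\ge c_0\sigma(x)$, and (17) is proved.

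By (17) and (H1),
$$
\int_0^\Lambda\rho^{-3}dx\le\frac1{j\tau}+C_0\int_\tau^\infty\frac{d\sigma}{\sigma^2j(\sigma)}+C\le\frac{C_0}{j\tau}+C .
$$
Since $|\dot I|\le2\int\rho^{-3}dx+2I$ and $I=\Theta/j$,
$$
\Big|\frac{d\log j}{d\log\tau}\Big|\le\frac{\tau|\dot I|}I\le\frac{C_0}\Theta+o(1). \tag{18}
$$
The constant $C_0$ is absolute, so this is less than $\varepsilon$ for large $d$. This fixes $d$.

Now let $Y(\sigma)=\int_\sigma^\infty d\sigma'/(\sigma'j(\sigma'))$. For $\ell(\tau)\le x\le x_0$, (17) gives
$$
\int_x^{x_0}\rho^{-2}dx'\asymp Y(\sigma(x))-Y(\sigma(x_0)).
$$
Here $Y(\sigma(x_0))\le C$, while $Y(\tau)\ge1/(\gamma j_0)\to\infty$. The interval $[0,\ell(\tau)]$ contributes at most $1/j=I/\Theta$ to $I$. Hence $I\asymp Y(\tau)$, that is, $jY\asymp\Theta$. This also holds for arguments above $\tau_0$, where $jY=1/\gamma$.

It follows that $-d\log Y/d\log\sigma=1/(jY)\ge\mu$, with $\mu=c_0/\Theta$. Therefore
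$$
j(\sigma)\le C(\sigma/\sigma')^\mu j(\sigma')\qquad\text{for }\sigma\le\sigma' .
$$
These facts give $Z\ge c$, $\int_x^\Lambda\rho^{-2}\le CZ$ and $jZ\le C(\tau/\sigma)^\mu$.

Finally, $j(\sigma)\ge\tau^\varepsilon$ for $\sigma\ge\tau$, so $\sigma(x)^2\ge\tau^\varepsilon x$ for $x\ge\ell(\tau)$. Together with (17), this gives the remaining claims. $\square$

At $t=0$, (17) holds directly by the definition of $\rho_0$, and so does (18). With Lemma 3, this shows that (H1)–(H5) all hold strictly at $t=0$ when $K$ is large and $a$ is small. Also, by (16) and (H2),
$$
\theta_1=JI+O(\delta^2),\qquad|\theta_1-\Theta|\le1. \tag{19}
$$

**Lemma 6.** *In the core, $\tau h\le C(1+A)$. In the outer region, $\tau h\le C\delta(1+A)$. Moreover,*
$$
\|h\psi/\rho\|_{L^2(x_1,\Lambda)}=o(1)(1+A)\sqrt j/\tau. \tag{20}
$$

*Proof.* In the core, integrate the first equation of (7) from $u(0)=0$. This gives $|u|\le I^{1/2}\|\phi/\rho\|+CJI/\tau$, and the first claim follows.

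By (6) and Lemma 4,
$$
\|h\|_{L^2(x_0,\Lambda)}\le C_K\tau^{-1/2}=o(1)\sqrt j/\tau. \tag{21}
$$
In the outer region, $1/\rho\le C\tau^{-0.96}\le\sqrt j/\tau$. Also $\|\psi/\rho\|\le\|m_x\|\le C$ by (3). Hence (7) gives
$$
\|\rho D_xu\|_{L^2(x_1,\Lambda)}\le C(1+A)\sqrt j/\tau .
$$
By (21), $|u|\le\sqrt j/\tau$ at some point of $[x_0,\Lambda]$. Integrating from that point and using (16),
$$
h\le C(1+A)\sqrt{jZ}/\tau\quad\text{in the outer region}. \tag{22}
$$
This proves the second claim.

For $x\ge x_1(t)$, let $t_x\ge0$ be the first time at which $x$ lies in the outer region. By (13) if $t_x=0$, and by Lemma 4 otherwise,
$$
|\psi(x,t)|\le|\psi_*(x)|+q_1+q_2,\qquad q_1=2j(\tau(t_x)),\quad q_2=\int_{t_x}^t|\phi(x,t')|\,dt' .
$$
The contribution of $\psi_*$ to (20) is covered by (21). By (22), it remains to show that $q_1\sqrt Z/\sigma$ and $q_2\sqrt Z/\sigma$ are $o(1)$ in $L^2(x_1,\Lambda)$.

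Applying (16) at time $t_x$ bounds $q_1Z$ both by $C\delta(0)^2$ and by $C\sigma^{\mu/24}$. Hence
$$
\int_{x_1}^\Lambda\frac{q_1^2Z}{\sigma^2}dx=\int_{x_1}^\Lambda(q_1Z)^2\frac{dx}x\le C\delta(0)^2\int_0^{\sigma(\Lambda)}\sigma^{\mu/24}\frac{d\sigma}\sigma=o(1).
$$
By Minkowski's inequality, (16) at each time $t'$, and (15),
$$
\|q_2\sqrt Z/\sigma\|_{L^2(x_1,\Lambda)}\le C\int_0^t\frac\delta{\sqrt j}\|\phi/\rho\|\,dt'=C\int_0^t\frac{\delta A}\tau dt'=o(1).\qquad\square
$$

**Lemma 7.** *Let $\beta=\tau^{0.44}B$. Then*
$$
\sup_{[0,x_1]}\tau\big(h+|\phi|/j\big)\le C(1+\beta),\qquad W\le C(1+\beta),\qquad A\le C(\sqrt K+\beta).
$$
*Furthermore, $V\ge-C_1$ at any time at which $\Phi=0$.*

*Proof.* In the core use $\theta$ as the variable, and put $y=\phi/J$. Since $w=\operatorname{Im}(\bar\psi u)$, equations (7) and Lemma 4 give
$$
u_\theta=y+F_1,\qquad y_\theta=-i\operatorname{Im}u+F_2,\qquad u(0)=0,
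$$
where $|F_1|\le C/\tau$ and $|F_2|\le\rho^2|G|/J^2+o(1)|u|$. Moreover,
$$
\int_0^{\theta_1}\frac{\rho^2|G|}{J^2}d\theta\le\frac{x_1^{1/2}\|G\|}J\le\frac{2\beta}\tau .
$$
When $F_1=F_2=0$, the solution is $u=\theta\operatorname{Re}y(0)+i\sin\theta\operatorname{Im}y(0)$. By (19), $|\sin\theta_1|\ge\frac12$. Variation of constants therefore bounds $y(0)$ in terms of $u(\theta_1)$ and the forcing. After the $o(1)|u|$ term is absorbed, Lemma 6 gives
$$
\tau\sup(|u|+|y|)\le C\big(\tau|u(\theta_1)|+1+\beta\big)\le C(1+\delta A+\beta).
$$
Together with (20), this gives $W\le C(1+\beta)+o(1)A$. By (H5), $A^2\le K+W^2$, so $A\le C(\sqrt K+\beta)$. Substituting this back proves the other two bounds.

Now suppose that $\Phi=0$, and let $v=\operatorname{Im}u$. The function $v-v(\theta_1)\theta/\theta_1$ vanishes at both ends, and its first $d$ sine coefficients are $O(|v(\theta_1)|)$. Hence, in $L^2(0,\theta_1)$,
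$$
\|v\|\le\kappa\|v_\theta\|+C|v(\theta_1)|,\qquad \kappa=\frac{\Theta+1}{(d+1)\pi}<1 .
$$
In the core, $|v_\theta|\le|y|+C/\tau$ and $w/J=v+o(1)|u|$. Changing back to the variable $x$ and using Lemma 6 gives $W\le(\kappa+o(1))A+C$. Thus $A^2-W^2\ge-C_1$. $\square$

**Lemma 8.** *The estimates $\tau^3\mathcal R/j\le C+o(1)B^2$ and*
$$
\tau\dot V+|V|+\tfrac\nu2B^2\le C_2 \tag{23}
$$
*hold.*

*Proof.* Split $\mathcal R$ into its $h^2$ term, its other terms over the core, and its other terms over the outer region. Lemmas 6 and 7 bound these in turn:
$$
\frac{\tau^3\mathcal R}j\le C\frac\tau{j^2}(1+A)^2+C\min(1+A,1+\beta)(1+\beta)^2+C\delta(1+A)^3 .
$$
If $\beta\le1$, then $A\le C_K$ and the right side is at most $C+o(1)$. If $\beta>1$, then $A\le C_K\beta$, and by (H4) the right side is at most
$$
C_K(1+A)\beta^2\le C_K\tau^{0.08}B^2 .
$$
This proves the first estimate. Inequality (8) now becomes
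$$
\tau\dot V+\lambda V+\nu B^2\le C+o(1)B^2,\qquad \lambda=(1+\tau)\Big(2-\frac{d\log j}{d\log\tau}\Big)\in[1,3].
$$
This gives (23) when $V\ge0$. When $V<0$, use also $|V|\le W^2\le C+o(1)B^2$. $\square$

**Lemma 9.** *If $K$ is large, $a$ is sufficiently small, and $V\ge-K$ on $[0,t_1]$, then (H1)–(H5) are all strict on $[0,t_1]$.*

*Proof.* Lemma 5 treats (H1).

For (H2), Lemmas 4–6 give
$$
\Big|\frac d{dt}n(x_1(t),t)\Big|\le|u|+|n_x||\dot x_1|\le\frac{C\delta(1+A)+CjZ(x_1)}\tau\le\frac{C\delta(1+A)}\tau .
$$
By (15), $n(x_1(t),t)$ moves by $o(1)$ in total. Lemma 4 and (19) then give $\cos(JI)=\cos\Theta+o(1)=o(1)$. Hence $JI=\Theta+o(1)$.

For (H3), multiply (23) by $\tau^{-2}$ and integrate by parts, using $|V|\le K$. The result is
$$
\frac\nu2\int_0^tB^2\tau^{-2}dt'\le\frac{C_2+2K}{\tau(t)} .
$$
Since $A^2\le CK+B^2$, the left side of (H3) is at most $CK<K^2$.

For (H4), use $|\psi|\le J+\sqrt x\,\|D_x\psi\|$ and $x\le C\tau^{-\varepsilon}\rho^2$ to obtain
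$$
|n_x|\le C\tau^{-2}+C_K\tau^{-3/2-\varepsilon/2}\le C\tau^{-2}.
$$
By (9) and Lemmas 7 and 8, $\frac d{dt}\|\phi/\rho\|^2\le C(1+B^2)\tau^{-9/2}$. Then (15) gives $\|\phi/\rho\|^2\le C_K\tau^{-7/2}$, and so
$$
A^2\le C_K\tau^{-3/2-\varepsilon}=o(1)\tau^{-1.6}.
$$

For (H5), inequality (23) gives $V\le\max(V(0),C_2)<K$. $\square$

The main result is stated in the original variables.

**Theorem 10.** *Let $\nu,k,L>0$, $0<\varepsilon<\frac12$ and $\eta>0$. Let $m_*\in H^1(0,L)$ be symmetric with $m_*(L/2)=0$. There is a smooth, symmetric, nowhere zero state $m_0$ with $\|m_0-m_*\|_{H^1}<\eta$ whose solution has $T^*<\eta$ and, for some $c>0$, satisfies*
$$
|m_x(L/2,t)|\ge c\,(T^*-t)^{-1+\varepsilon},\qquad0\le t<T^* .
$$
*As $t\to T^*$, the solution converges uniformly to a state $m(\cdot,T^*)\in H^1$ with*
$$
m(L/2,T^*)=0,\qquad |m(x,T^*)|\ge c\,|x-L/2|^{1/2+\varepsilon}.
$$

*Proof.* It suffices to take $\varepsilon\le1/100$ and to use the rescaled variables.

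States of the form (11) are dense among $H^1$-states on $[0,\Lambda]$ that vanish at $0$. To see this, first approximate by a $C^\infty$ function that is zero near $0$ and constant near $\Lambda$. Next add a function that equals $x^\alpha e$ on $[0,2x_0]$, is constant beyond $3x_0$, and has $H^1$-norm $O(x_0^{\alpha-1/2})$. A smooth curve has measure zero in $\mathbb R^3$. Any zeros in $[2x_0,\Lambda]$ can therefore be removed by a small translation, cut off within $[x_0,2x_0]$.

So assume (11). Choose $K>\max(C_1,C_2)$ as in Lemma 9, and so large that Lemma 3 gives
$$
V(0)<-K,\qquad z\cdot\Phi(0)>0\qquad\text{for }|z|=K. \tag{24}
$$
Then choose $a$ small.

Suppose that for every $|z|\le K$ there is a time in $[0,T)$ with $V\le-K$, and let $t_*(z)$ be the first. The hypotheses hold strictly at $t=0$. By Lemma 9 and continuity, they hold on $[0,t_*(z)]$. Thus $\dot V(t_*)<0$ by (23), and $J(t_*)>0$. With Theorem 1, this shows that $t_*(z)$ and $\Phi(t_*(z))$ depend continuously on $z$.

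By Lemma 7, the vector field $z\mapsto\Phi(t_*(z))$ has no zero in the ball $|z|\le K$. By (24), it points outward on the boundary. This contradicts Brouwer's theorem.

Hence, for some $z$, $V>-K$ on $[0,T)$. By Lemma 9, (H1)–(H5) hold on all of $[0,T)$. Both $T$ and $\|m_0-m_*\|_{H^1}$ are $o(1)$. Since $\tau\asymp T-t$, the gradient bound follows from
$$
|m_x(0,t)|\ge J/\tau\ge\tfrac12\tau^{\varepsilon-1}.
$$

By (3), $m$ is bounded in $H^1$ and $m_t\in L^2(0,T;L^2)$. Hence $m(t)$ converges uniformly to an element of $H^1$, which vanishes at $0$. Each $x>0$ eventually lies in the outer region, so $|m(x,T)|\ge c\sigma(x)$. For small $x$,
$$
x=\sigma^2/j(\sigma)\le\sigma^{2-\varepsilon},
$$
and therefore $\sigma(x)\ge x^{1/2+\varepsilon}$. Away from $0$ the function $\sigma$ is bounded below, which completes the proof. $\square$

**Corollary 11.** *For all $\nu,k,L>0$ and $s>1$ there is a smooth state with $0<|m_0|\le1$ for which $T^*<\infty$, $m(T^*)\notin H^s$ and $\|m(t)-r\|_{H^s}\to\infty$ as $t\to T^*$. No finite-energy solution with this initial state remains in $H^s$ on $[0,T^*]$.*

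*Proof.* Assume $s<\frac32$. Apply Theorem 10 with $\varepsilon<s-1$, $\|m_*\|_\infty<1$ and $\eta$ small. The limit state is not in $C^{s-1/2}$, so it is not in $H^s$. By weak compactness, the $H^s$-norm cannot stay bounded along any sequence $t\to T^*$. The last claim follows from the uniqueness in Theorem 1. $\square$

The case $s=2$ also bears on well-posedness. In [1, 2] the right side of (1), with domain $D=\{m\in H^2:m_x(0)=m_x(L)=0\}$, is asserted to be $m$-dissipative on $L^2$. For such an operator on a Hilbert space, each initial state in the domain has a unique Lipschitz solution, which stays in the domain for all time [13]. Corollary 11 shows that the assertion fails for $\nu>0$. This does not conflict with the $H^1$-estimate, and the assertion has not been used here.

## 4 Example

An explicit choice of $m_*$ determines the distance from the target at which symmetric solutions can first become singular. Put $R^*=\sqrt{2\tanh(L/2)}$.

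**Theorem 12.** *Let $\nu>0$ and $k>\nu L^2/(4\pi^2)$.*

*(a) If $m_0$ is smooth and symmetric and $\|m_0-r\|_{H^1}<R^*$, then the solution is smooth for all time and converges exponentially to $r$ in every $H^p$.*

*(b) For every $R>R^*$ and $s>1$, there is a smooth symmetric state with $0<|m_0|\le1$ and $\|m_0-r\|_{H^1}<R$ whose solution leaves $H^s$ in finite time.*

*Proof.* (a) The Lyapunov calculation of [1] gives
$$
\tfrac12\tfrac d{dt}\|m-r\|_{H^1}^2=-k\|m-r\|_{H^1}^2-\nu\|m\times m_{xx}\|^2-\nu\int_0^L(r\times m_x)\cdot(m\times m_x)\,dx .
$$
Since $m\times m_x$ vanishes at both ends, $\|m\times m_x\|\le(L/\pi)\|m\times m_{xx}\|$. The right side is therefore at most
$$
-\Big(k-\frac{\nu L^2}{4\pi^2}\Big)\|m-r\|_{H^1}^2 .
$$

On an interval of length $l$, the Neumann Green's function of $1-\partial_x^2$ is at most $\coth l$ on the diagonal. Hence $\|v\|_\infty^2\le\coth(l)\|v\|_{H^1}^2$ there. Applying this on each half of the wire and using symmetry gives
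$$
\|m(t)-r\|_\infty\le\|m_0-r\|_{H^1}/R^*<1 .
$$
Thus $|m|$ is bounded away from zero. By Theorem 1, the solution is global and bounded in every $H^p$. Interpolation with the $H^1$-decay proves (a).

(b) Take the symmetric extension of
$$
m_*(x)=\Big(1-\frac{\cosh x}{\cosh(L/2)}\Big)r,\qquad0\le x\le L/2 .
$$
It vanishes at $L/2$, and satisfies $\|m_*\|_\infty<1$ and $\|m_*-r\|_{H^1}=R^*$. Apply Theorem 10 as in Corollary 11. $\square$

The affine-control simulations in [1] use $\nu=0.02$, $L=1$ and $k=0.5$. Theorem 12 applies to these values, with $R^*\approx0.961$.

Admissible states $m_*$ also arise from saturated initial states. Let $m_0$ be smooth and symmetric with $|m_0|=1$ and $m_0(L/2)=-r$. By (2), $\rho\ge2\exp(-kt)-1$, with equality at the midpoint. At time $(\log2)/k$ the solution therefore reaches a symmetric $H^1$-state that vanishes at $L/2$. By Theorem 10, an arbitrarily small $H^1$-perturbation of this state is smooth and blows up.

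## 5 Conclusion

With positive damping, affine feedback of any positive gain produces finite-time singularities from some smooth, nowhere zero states. Global stability therefore fails in $H^s$ for every $s>1$, and no Hölder regularity above order $\frac12$ is preserved in general. For symmetric states and $k>\nu L^2/(4\pi^2)$, smoothness and convergence in all Sobolev norms hold in an $H^1$-ball whose optimal radius is $\sqrt{2\tanh(L/2)}$.

The singular solutions constructed here start from unsaturated states, and the construction uses $\nu>0$. It does not decide whether blow-up can occur from a state with $|m_0|\equiv1$, or without damping.

## References

[1] A. Chow and K. A. Morris, "Control of the Landau–Lifshitz equation," *Automatica*, vol. 67, pp. 200–204, 2016. Statements are cited from arXiv:1509.05834.

[2] A. Chow and K. A. Morris, "Landau–Lifshitz equation with affine control," arXiv:1605.08848.

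[3] A. Chow, "Asymptotic stability of the Landau–Lifshitz equation," arXiv:1708.07545.

[4] Y. Zhou, B. Guo and S. Tan, "Existence and uniqueness of smooth solution for system of ferromagnetic chain," *Sci. China Ser. A*, vol. 34, 1991.

[5] B. Guo and S. Ding, *Landau–Lifshitz Equations*. World Scientific, 2008.

[6] J. Xu and L. Zhao, "Blowup dynamics for smooth equivariant solutions to energy critical Landau–Lifschitz flow," arXiv:2012.13879.

[7] J. Wei, Q. Zhang and Y. Zhou, "Finite-time singularity formations for the Landau–Lifshitz–Gilbert equation in dimension two," arXiv:2210.05800.

[8] S. Gutiérrez and A. de Laire, "Self-similar shrinkers of the one-dimensional Landau–Lifshitz–Gilbert equation," arXiv:2002.06858.

[9] H. Hasimoto, "A soliton on a vortex filament," *J. Fluid Mech.*, vol. 51, pp. 477–485, 1972.

[10] N.-H. Chang, J. Shatah and K. Uhlenbeck, "Schrödinger maps," *Comm. Pure Appl. Math.*, vol. 53, pp. 590–602, 2000.

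[11] F. Merle and H. Zaag, "Stability of the blow-up profile for equations of the type $u_t=\Delta u+|u|^{p-1}u$," *Duke Math. J.*, vol. 86, pp. 143–195, 1997.

[12] R. Côte, Y. Martel and F. Merle, "Construction of multi-soliton solutions for the $L^2$-supercritical gKdV and NLS equations," *Rev. Mat. Iberoam.*, vol. 27, pp. 273–302, 2011.

[13] T. Kato, "Nonlinear semigroups and evolution equations," *J. Math. Soc. Japan*, vol. 19, pp. 508–520, 1967.
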